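\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{mydef}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{aus}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\bv}{\mathbf{e}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Noff}{N_{\mathrm{off}}}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Worst-Case Denial-of-Service Limits for Uncertain Networked
Control Systems with a Given Robustness Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much denial-of-service (DoS) resilience follows from
robustness to model uncertainty. The plant is linear and discrete-time, and
its actuator holds the last input. Its state matrix has norm at most $a>1$ and
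carries a time-varying mismatched uncertainty of norm at most $\delta>0$.
Suppose that its robustness margin without attacks is at least
$d\in(\delta,1)$. We show that an event-triggered law then withstands attacks
of average rate $\rho$ and frequency $f\le\rho$ whenever
$\rho+(\log_a(1/d)+c)f<\rho_0$, where $\rho_0$ is explicit and $c$ depends only
on $a$. We construct a plant in this class that no causal controller can
stabilize if $\rho+(\log_a(1/d)-c)f>\rho_0$, even when the attack schedule is
announced. For plants with at most $n$ states and unrestricted attack
frequency, the largest rate that can be guaranteed is asymptotic to
$(d-\delta)/\min\{n\ln a,\ln(1/d)\}$ as $n\to\infty$ and $d\to0$ with $a$
fixed. The construction also shows that the DoS bound of Tripathy, Chamanbaz
and Bouffanais fails with its printed constants when the uncertainty varies in
time.
\end{abstract}

\section{Introduction}

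A networked control system must work with an imperfect model and over a
channel that an adversary can jam. During such a denial-of-service (DoS)
attack, a simple actuator keeps applying the last input it received. De Persis
and Tesi~\cite{dpt} showed that stability survives if the average duration and
frequency of the attacks are small enough. For an exactly known plant, Feng
and Tesi~\cite{ft} reached the best possible bound by placing a predictor at
the actuator.

Tripathy, Chamanbaz and Bouffanais~\cite{tcb} added norm-bounded mismatched
uncertainty to the problem, in discrete time and with event-triggered
transmissions. They first design a robust gain, ignoring the network. They
then derive admissible DoS rates and frequencies from the Riccati matrix that
certifies its robustness. Their DoS tolerance is thus a by-product of
robustness. To know how far such a result can be improved, one must know how
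much DoS tolerance a given amount of robustness implies.

To our knowledge, the existing results do not answer this question. The
hold-input conditions of~\cite{dpt,tcb}, and the recent jam-count bound
of~\cite{har}, depend on a chosen Lyapunov matrix and have no matching converse
over all controllers. Cetinkaya et al.~\cite{cih} give instability conditions
for a known plant under a given static gain. Okano and Ishii~\cite{oi} give
necessary conditions for uncertain plants, but under random losses and
data-rate constraints.

We answer the question in the worst case over plants with $\|A\|\le a$ and
robustness margin at least $d$. The actuator holds its input, and the
uncertainty is time-varying with size $\delta\in(0,d)$. The contributions are
as follows.
\begin{itemize}
\item We give a duration--frequency condition that involves only $a$, $d$ and
$\delta$. In it, each attack costs as much as about $\log_a(1/d)$ additional
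jammed steps.
\item We show that with $n$ states, a suitable nonlinear law limits the cost of
each jammed step to a factor $O(\sqrt n\,a^n)$ in a Lyapunov function, however
small $d$ is. The key is a bound on the cost of undoing an input error.
\item We construct plants on which no causal controller does essentially
better. For rare attacks the threshold is exact, and the cost of an attack is
determined up to an additive constant. With no restriction on frequency, the
best guaranteed rate is asymptotic to
\[
\frac{d-\delta}{\min\{n\ln a,\ \ln(1/d)\}}\qquad(n\to\infty,\ d\to0).
\]
\end{itemize}
The numerator is due to the mismatched part of the uncertainty
(Proposition~\ref{p:matched}), and the growth of the denominator is due to
holding the input (Remark~\ref{r:pred}).

Several tools are borrowed. Multiplying gains over attacked and free intervals
is the average dwell-time argument~\cite{hm,dpt}. Norms serve as robust control
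Lyapunov functions in~\cite{bla}, and Lemma~\ref{l:norm} is a version of that
idea. Our construction uses the loss of controllability under periodic
sampling or losses~\cite{khn,jkh}. Chains of states with one actuator are a
familiar source of exponential lower bounds~\cite{tsi}.

\subsubsection*{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bv_i$ for the
standard basis vectors, and $\eu$ for Euler's number. A DoS signal labels each
step $k\ge0$ as \emph{jammed} or \emph{free}. An \emph{attack} is a maximal run
of jammed steps. The numbers of jammed steps and of attacks that occur in
$[0,k)$ are $\Toff(k)$ and $\Noff(k)$. A causal controller chooses its action
at step $k$ from $x(0),\dots,x(k)$ and the DoS history. It may be nonlinear,
time-varying or adaptive. The following definitions concern the system
\begin{equation}\label{e:game}
x(k+1)=Ax(k)+Bu(k)+w(k)
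\end{equation}
with $\|w(k)\|\le d\|x(k)\|$ and without DoS.

\begin{mydef}[Robustness margin]
The margin $\delta^*(A,B)$ is the supremum of those $d$ for which some causal
controller keeps the state of \eqref{e:game} bounded, uniformly in $k$ and $w$,
from every initial state. It is zero if there is no such $d$.
\end{mydef}

\begin{mydef}[Certificate]
A certificate of level $d\in(0,1)$ consists of a norm $|\cdot|$ on $\R^n$ and a
map $\kappa:\R^n\to\R^m$ such that, for all $x$,
\begin{gather}
d\|x\|\le|x|\le\|x\|,\label{e:equiv}\\
|Ax+B\kappa(x)+w|\le|x|\quad\text{if }\|w\|\le d\|x\|.\label{e:inv}
\end{gather}
\end{mydef}

\section{Problem Formulation and Preliminaries}

\subsection{Problem description}
The plant has state $x(k)\in\R^n$ and input $u(k)\in\R^m$, and obeys
\begin{equation}\label{e:plant}
x(k+1)=(A+\Delta A(k))x(k)+Bu(k).
\end{equation}
The real matrices $\Delta A(k)$ are arbitrary subject to
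$\|\Delta A(k)\|\le\delta$. The uncertainty is \emph{matched} if its range lies
in that of $B$. We do not assume this, except in
Proposition~\ref{p:matched}. At a free step the controller may transmit a new
input. If it does not, or if the step is jammed, then $u(k)=u(k-1)$, with
$u(-1)=0$.

Our controllers combine a static law $\kappa$ with a threshold $\sigma>0$. As
in~\cite{tcb}, the trigger knows the last successful update. It attempts to
transmit $\kappa(x(k))$ when
$\|B(u(k-1)-\kappa(x(k)))\|>\sigma\|x(k)\|$. Hence, at every free step,
\begin{equation}\label{e:trig}
\|B(u(k)-\kappa(x(k)))\|\le\sigma\|x(k)\|.
\end{equation}

\noindent\textbf{Problem Statement:} Find the DoS rates and frequencies under
which every plant \eqref{e:plant} with $\|A\|\le a$ and $\delta^*(A,B)\ge d$
can be stabilized.

\noindent\textbf{Proposed Solution:} We turn the margin into a certificate. The
unused part $d-\delta$ of the margin gives a decay rate, and \eqref{e:equiv}
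limits the damage done by an attack. We then build one plant on which both
estimates are nearly attained against every controller.

\subsection{Certificates of Robustness}

\begin{lem}\label{l:norm}
If $0<d<\min\{1,\delta^*(A,B)\}$, then a certificate of level $d$ exists.
\end{lem}
\begin{proof}
Let $V(x)$ be the infimum over causal controllers of $\sup_{w,k}\|x(k)\|$ for
\eqref{e:game} with $x(0)=x$. Then $\|x\|\le V(x)<\infty$, and scaling the
controllers shows that $V$ is absolutely homogeneous.

Given controllers for $x'$ and $x''$, control $x'+x''$ by simulating two copies
of the system and adding their inputs. After each step, recover $w(k)$ from the
measured state and divide it between the copies in the ratio
$\|x'(k)\|:\|x''(k)\|$. Both parts are admissible, because
$\|w(k)\|\le d\|x'(k)\|+d\|x''(k)\|$. Hence $V$ is subadditive, and so it is a
norm.

The first input $u$ of an $\varepsilon$-optimal controller satisfies
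\[
\max_{\|w\|\le d\|x\|}V(Ax+Bu+w)\le V(x)+\varepsilon.
\]
The left side is continuous and coercive in $Bu$. A minimizer $u=\kappa(x)$
therefore exists and satisfies \eqref{e:inv} for $V$.

Let $|\cdot|$ be $V$ scaled to have maximum $1$ on the Euclidean unit sphere,
attained at $w_0$. Then $|x|\le\|x\|$. Apply \eqref{e:inv} with
$w=\pm d\|x\|w_0$. The two resulting vectors differ by $2d\|x\|w_0$, so
$2d\|x\|\le2|x|$.
\end{proof}

\begin{remark}\label{r:source}
The design of~\cite[Lemma~1]{tcb} gives a certificate with linear $\kappa$. By
its Riccati equation, its hypotheses say that $0<P<\epsilon^{-1}I$ and
\[
Q_1=P-F-A_c^T(P^{-1}-\epsilon I)^{-1}A_c>0,
\]
where $A_c=A+BK$ and $\Delta A^T\Delta A\le\epsilon F/2$. Completing the square
gives
\begin{multline*}
(A_cx+w)^TP(A_cx+w)\\ \le x^T(P-F-Q_1)x+\epsilon^{-1}\|w\|^2.
\end{multline*}
Thus $\kappa(x)=Kx$ and a multiple of $\sqrt{x^TPx}$ form a certificate of level
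$d=\sqrt{\epsilon\lambda_{\min}(F+Q_1)}$, with \eqref{e:equiv} obtained as
above. If $F$ is a multiple of $I$, then $d>\sqrt2\,\delta$. The triggering
rule of~\cite{tcb}, with parameter $\mu$, implies \eqref{e:trig} with
$\sigma=\sqrt\mu\,\|BK\|$.
\end{remark}

\section{Main results}

We constrain the attacker as in~\cite{tcb}, but leave the two bounds as
parameters.

\begin{aus}[DoS rate]\label{a:rate}
$\Toff(k)\le\rho k$ for all $k\ge1$.
\end{aus}
\begin{aus}[DoS frequency]\label{a:freq}
$\Noff(k)\le fk$ for all $k\ge1$.
\end{aus}

Since $\Noff\le\Toff$, we always take $0<f\le\rho<1$. The choice $f=\rho$
leaves the frequency unrestricted. A plant \emph{tolerates} $(\delta,\rho,f)$
if some causal controller achieves $x(k)\to0$ in \eqref{e:plant} for all
initial states, all uncertainties and all DoS signals satisfying the two
assumptions.

Three lemmas prepare the theorem. The first converts unused margin into decay,
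with no loss from the ratio between the two norms in \eqref{e:equiv}.

\begin{lem}\label{l:decay}
Take a certificate of level $d$ and let $0<t\le d$. Set $W(0)=0$ and
$W(x)=(|x|/\|x\|^t)^{1/(1-t)}$. Then
\begin{equation}\label{e:W}
\frac d\eu\|x\|\le\frac1\eu|x|\le W(x)\le|x|\le\|x\|.
\end{equation}
If $x^+=Ax+B\kappa(x)+w$ with $\|w\|\le(d-t)\|x\|$, then
$W(x^+)\le(1-t)W(x)$.
\end{lem}
\begin{proof}
The ratio $W(x)/|x|=(|x|/\|x\|)^{t/(1-t)}$ lies between $d^{d/(1-d)}$ and $1$.
Since $d\ln(1/d)\le1-d$, this gives \eqref{e:W}.

For the second claim, assume $x^+\ne0$, so that $x\neq0$, and let
$q=\|x\|/\|x^+\|$. The vector $w+tqx^+$ has norm at most $d\|x\|$. Hence
\eqref{e:inv} gives $(1+tq)|x^+|\le|x|$. By the weighted
arithmetic--geometric mean inequality,
\[
1+tq=(1-t)\frac1{1-t}+tq\ge(1-t)^{-(1-t)}q^t.
\]
Therefore $|x^+|/\|x^+\|^t\le(1-t)^{1-t}\,|x|/\|x\|^t$.
\end{proof}

A general state can be arbitrarily expensive to regulate if the plant is
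weakly controllable. The next lemma shows that this never happens for a state
in an input direction. Put
\[
J_n=a^n\sqrt{\frac{\eu(n+1)}{a^2-1}}>1.
\]

\begin{lem}\label{l:cheap}
Let $\|A\|\le a$ with $a>1$, and let $b\in\R^n$ be a unit vector. The system
$\xi(k+1)=A\xi(k)+bv(k)$ with $\xi(0)=b$ has an input for which
\begin{equation}\label{e:cheap}
\sum_{k\ge0}\|\xi(k)\|^2\le1+a^2+\dots+a^{2(n-1)},
\end{equation}
and an input for which $\sum_{k\ge0}\|\xi(k)\|\le J_n$.
\end{lem}
\begin{proof}
Restricting to the controllable subspace increases neither $n$ nor $\|A\|$, so
assume that $(A,b)$ is controllable. The finite-horizon optimal costs then
increase to a finite quadratic form $\xi^TP\xi$, with
\[
P=I+A^TSA,\qquad S=P-\frac{Pbb^TP}{b^TPb}.
\]
The associated feedback has cost at most $b^TPb$ from $\xi(0)=b$.

Let $p_1\le\dots\le p_n$ be the eigenvalues of $P$, and let
$0=s_0<s_1\le\dots\le s_{n-1}$ be those of $S$. We use three facts.
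\begin{enumerate}
\item $p_i\le s_i$ for $1\le i<n$. This is interlacing, since $P-S$ is positive
semidefinite of rank one.
\item $p_{i+1}\le1+a^2s_i$ for $0\le i<n$. Indeed, each singular value of
$S^{1/2}A$ is at most $a$ times the corresponding one of $S^{1/2}$.
\item $p_1\cdots p_n=(b^TPb)\,s_1\cdots s_{n-1}$. In an orthonormal basis
starting with $b$, the nonzero block of $S$ is the Schur complement of $b^TPb$
in $P$.
\end{enumerate}
Set $\pi_j=p_1\cdots p_j/(s_1\cdots s_{j-1})$. Then $\pi_1\le1$ and
$\pi_n=b^TPb$. For $j<n$, the first fact gives $\pi_j\le p_j\le s_j$, and the
second then gives
\[
\pi_{j+1}=\pi_j\frac{p_{j+1}}{s_j}\le a^2\pi_j+\frac{\pi_j}{s_j}
\le a^2\pi_j+1.
\]
This proves \eqref{e:cheap}.

Now apply \eqref{e:cheap} to $\beta A$, where $\beta^2=1+1/n$. The resulting
trajectory has $\sum\|\xi(k)\|^2\le\eu a^{2n}/(a^2-1)$, and $\beta^{-k}\xi(k)$
is a trajectory of $(A,b)$. Since $\sum\beta^{-2k}=n+1$, the Cauchy--Schwarz
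inequality proves the second claim.
\end{proof}

Any certificate can be modified so that input errors are cheap, without
lowering its level.

\begin{lem}\label{l:better}
If $\|A\|\le a$ and a certificate of level $d$ exists, then there is one of the
same level that also satisfies
\begin{equation}\label{e:input}
|Bu|\le dJ_n\|Bu\|\quad\text{for all }u.
\end{equation}
\end{lem}
\begin{proof}
Let $J(\xi)$ be the infimum of $\sum_{k\ge0}\|\xi(k)\|$ over trajectories of the
nominal system $(A,B)$ starting at $\xi$. It is finite by Lemma~\ref{l:decay}
with $w=0$. By linearity it is a norm, and $J(\xi)\ge\|\xi\|$. Dynamic
programming and coercivity give an input $v(\xi)$ with
\[
J(A\xi+Bv(\xi))=J(\xi)-\|\xi\|.
\]
Starting from the given certificate, define
\[
|x|'=\min_{x=y+\xi}\big(|y|+dJ(\xi)\big),\quad
\kappa'(x)=\kappa(y)+v(\xi),
\]
where $(y,\xi)$ in the second formula is a minimizing pair. Then $|\cdot|'$ is a
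norm satisfying \eqref{e:equiv}. Taking $y=0$ and applying Lemma~\ref{l:cheap}
with $b=Bu/\|Bu\|$ shows that it satisfies \eqref{e:input}.

If $\|w\|\le d\|x\|$, write $w=w_1+w_2$ with $\|w_1\|\le d\|y\|$ and
$\|w_2\|\le d\|\xi\|$. Then
\begin{align*}
&|Ax+B\kappa'(x)+w|'\\
&\ \le|Ay+B\kappa(y)+w_1|+|w_2|+dJ(A\xi+Bv(\xi))\\
&\ \le|y|+d\|\xi\|+d\big(J(\xi)-\|\xi\|\big)=|x|',
\end{align*}
which is \eqref{e:inv}.
\end{proof}

We can now state the main result. For $a>1$ and $0<\delta<d<1$, put
\begin{gather*}
\gamma=a+\delta,\quad r=-\ln(1-d+\delta),\quad \rho_0=\frac r{r+\ln\gamma},\\
\Gamma=\frac{2\eu a}{(a-1)d},\quad L=\frac{r+\ln\Gamma}{r+\ln\gamma},\quad
G_n=\eu(2a+5)J_n.
\end{gather*}

\begin{thrm}\label{t:main}
Let $a>1$ and $0<\delta<d<1$.
\begin{enumerate}
\item[(i)] Every plant with $\|A\|\le a$ and $\delta^*(A,B)\ge d$ tolerates
$(\delta,\rho,f)$ if
\begin{equation}\label{e:suff}
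\rho+Lf<\rho_0.
\end{equation}
\item[(ii)] Every such plant with at most $n$ states tolerates
$(\delta,\rho,\rho)$ if
\begin{equation}\label{e:suffn}
\rho<\frac r{2r+\ln G_n}.
\end{equation}
\item[(iii)] Let $\ell\ge1$ be an integer with $1+a+\dots+a^{\ell-1}\le1/d$.
There is a single-input plant with $\ell+1$ states, $\|A\|=a$ and
$\delta^*(A,B)=d$ that does not tolerate $(\delta,\rho,f)$ if
\begin{equation}\label{e:nec}
\rho+(\ell-1)f>\rho_0.
\end{equation}
\end{enumerate}
In (i) and (ii), a static event-triggered law with $\sigma>0$ gives exponential
convergence. In (iii), a single eventually periodic DoS signal defeats all
causal controllers, including those that know the signal in advance: for each
of them, some uncertainty makes the state unbounded.
\end{thrm}

The proof has one case for each part.
\begin{description}
\item[Case 1.] \textbf{Any dimension:} We pass to the Euclidean norm during an
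attack, and pay for the change of norm once per attack.
\item[Case 2.] \textbf{Bounded dimension:} We treat each jammed step as an input
error and use Lemma~\ref{l:better}.
\item[Case 3.] \textbf{The construction:} The attacker amplifies the state in a
cyclic chain. While the attacker rebuilds its budget, the mismatched
uncertainty stores the state in a slow mode that the input cannot reach.
\end{description}

\begin{proof}
Conditions \eqref{e:suff} and \eqref{e:suffn} are strict and depend
continuously on $d$. In the first two cases we may therefore decrease $d$
slightly, so that Lemma~\ref{l:norm} supplies a certificate of level $d$. Let
$0<\sigma<d-\delta$, $t=d-\delta-\sigma$ and $r_\sigma=-\ln(1-t)$. Write
$W_k=W(x(k))$.

\textbf{Case 1.} At a free step $j$, \eqref{e:trig} gives
$x(j+1)=Ax(j)+B\kappa(x(j))+w$ with $\|w\|\le(\delta+\sigma)\|x(j)\|$. By
Lemma~\ref{l:decay},
\begin{equation}\label{e:free}
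W_{j+1}\le(1-t)W_j.
\end{equation}
So $\|x(j)\|$ and $\|x(j+1)\|$ are both at most $\eu W_j/d$. Solving
\eqref{e:plant} for the input term gives
\begin{equation}\label{e:held}
\|Bu(j)\|\le(1+\gamma)\,\eu W_j/d.
\end{equation}
Suppose that steps $j+1,\dots,j+h$ are jammed. The input stays equal to $u(j)$,
and therefore
\begin{align}
W_{j+h+1}&\le\|x(j+h+1)\|\nonumber\\
&\le\Big(\gamma^h+(1+\gamma)\frac{\gamma^h-1}{\gamma-1}\Big)\frac{\eu W_j}d
\nonumber\\
&\le\frac{2\gamma}{\gamma-1}\gamma^h\frac{\eu W_j}d\le\Gamma\gamma^hW_j.
\label{e:attack}
\end{align}
Group each attack in $[0,k)$, truncated at $k$ if necessary, with the free step
before it. Apply \eqref{e:attack} to these groups and \eqref{e:free} to the
remaining steps. An attack that starts at time $0$ has zero input and
satisfies $W_h\le\gamma^h\|x(0)\|$. We obtain, for every DoS signal,
\begin{multline}\label{e:traj}
\|x(k)\|\le\frac\eu d\,(1-t)^{k-\Toff(k)-\Noff(k)}\\
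\times\gamma^{\Toff(k)}\,\Gamma^{\Noff(k)}\,\|x(0)\|.
\end{multline}
Under Assumptions~\ref{a:rate} and~\ref{a:freq}, this decays exponentially if
\begin{equation}\label{e:sigma}
\rho(r_\sigma+\ln\gamma)+f(r_\sigma+\ln\Gamma)<r_\sigma.
\end{equation}
At $\sigma=0$ this is \eqref{e:suff}, so it holds for all small $\sigma>0$.

\textbf{Case 2.} Since $G_n$ increases with $n$, assume that there are exactly
$n$ states. Use the certificate of Lemma~\ref{l:better}, and set
\[
U_k=\max\Big\{W_k,\ \frac{d\,\|Bu(k-1)\|}{\eu(1+\gamma)}\Big\}.
\]
Then $U_0=W_0$. If step $j$ is free, \eqref{e:free} and \eqref{e:held} give
$U_{j+1}\le W_j$.

Let step $k$ be jammed, and write $x=x(k)$. By \eqref{e:equiv}, \eqref{e:inv}
and \eqref{e:W},
\[
\|B\kappa(x)\|\le\|Ax+B\kappa(x)\|+a\|x\|\le(1+a)\,\eu W_k/d.
\]
The next state is the sum of $(A+\Delta A(k))x+B\kappa(x)$ and
$B(u(k-1)-\kappa(x))$. Apply \eqref{e:inv} to the first term and
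\eqref{e:input} to the second:
\begin{align*}
W_{k+1}&\le|x|+dJ_n\big(\|Bu(k-1)\|+\|B\kappa(x)\|\big)\\
&\le\eu\big(1+2(1+\gamma)J_n\big)U_k\le G_nU_k.
\end{align*}
The last step uses $\gamma<a+1$ and $J_n>1$. The input is unchanged, so
$U_{k+1}\le G_nU_k$. Grouping the steps as in Case~1 and using
$\Noff\le\Toff$, we obtain
\[
\|x(k)\|\le\frac\eu d\,(1-t)^{k-2\Toff(k)}\,G_n^{\Toff(k)}\,\|x(0)\|.
\]
By \eqref{e:suffn}, this decays exponentially for small $\sigma>0$.

\textbf{Case 3.} Write $x=(z,s)\in\R^\ell\times\R$. Let $C$ be the cyclic shift
on $\R^\ell$, with $C\bv_i=\bv_{i+1}$ for $i<\ell$ and $C\bv_\ell=\bv_1$. Take
\begin{equation}\label{e:example}
A=\diag(aC,\ 1-d),\qquad B=\bv_1.
\end{equation}

\emph{The margin.} The input does not act on $s$. Adding any $d'>d$ to the last
diagonal entry makes $s$ diverge, so $\delta^*\le d$.

The feedback $u=-az_\ell$ replaces $C$ by a nilpotent shift. On the unit circle,
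the resolvent of the resulting block-diagonal matrix has norm at most
\[
\max\{1+a+\dots+a^{\ell-1},\ 1/d\}=1/d.
\]
If $\|w(k)\|\le d'\|x(k)\|$ with $d'<d$, the $\ell_2$ norm $X$ of the state over
any interval $[0,k]$ therefore satisfies $X\le c_0\|x(0)\|+(d'/d)X$, with a
fixed constant $c_0$. Thus the state is uniformly bounded, and $\delta^*=d$.

\emph{A quantity that the controller cannot reduce.} Put $\lambda=1-d+\delta$,
and call $\Delta A=\delta\diag(C,1)$ the \emph{default} uncertainty. Under it,
\[
z(k+1)=\gamma Cz(k)+\bv_1u(k),\quad s(k+1)=\lambda s(k).
\]
Define $y(k)=\gamma z_\ell(k)-z_1(k)+u(k-1)$. If step $k$ is jammed and the
default is used, then
\begin{equation}\label{e:diff}
z_1(k+1)-z_1(k)=y(k).
\end{equation}
A \emph{block} is a run of $\ell$ steps under the default uncertainty whose
first step is jammed. For a block starting at $k$,
\begin{align}
y(k+\ell)&=\gamma z_\ell(k+\ell)-\gamma z_\ell(k+\ell-1)\nonumber\\
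&=\gamma^\ell\big(z_1(k+1)-z_1(k)\big)=\gamma^\ell y(k).\label{e:block}
\end{align}
This holds whatever inputs are applied in the rest of the block. One jammed
step thus forces growth by the factor $\gamma^\ell$.

\emph{One period of the attack.} For integers $D,N,H\ge0$, a period has length
$\tau=D+\ell(N+H)+3$ and consists of four phases.
\begin{enumerate}
\item There are $D$ free steps under the default uncertainty. They multiply $s$
by $\lambda^D$.
\item There is one free step $k$, with
$\Delta A=\pm\delta\bv_\ell\bv_{\ell+1}^T$. The uncertainty contributes
$\pm\gamma\delta s(k)$ to $y(k+1)$ if $\ell\ge2$, and
$\pm(\gamma-1)\delta s(k)$ if $\ell=1$. Given $u(k)$, choose the sign so that
$|y(k+1)|\ge(a-1)\delta|s(k)|$.
\item There are $N$ blocks in which only the first step is jammed, followed by
$H$ fully jammed blocks. By \eqref{e:block}, they multiply $y$ by
$\gamma^{\ell(N+H)}$.
\item There is one jammed step $k'$, followed by one free step. If
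$|z_1(k')|\ge|y(k')|/2$, let $j=k'$. Otherwise let $j=k'+1$. Use the default at
the step other than $j$. In either case $|z_1(j)|\ge|y(k')|/2$, in the second by
\eqref{e:diff}. At step $j$ use $\Delta A=\pm\delta\bv_{\ell+1}\bv_1^T$, with
the sign for which $|s(j+1)|\ge\delta|z_1(j)|$. Then
$|s(k'+2)|\ge\lambda\delta|y(k')|/2$.
\end{enumerate}
Here $|\cdot|$ is the absolute value. All these uncertainties have norm
$\delta$, and the jammed steps do not depend on the controller. Over one
period, $|s|$ is multiplied by at least
\begin{equation}\label{e:gain}
\tfrac12(a-1)\,\delta^2\,\lambda^{D+1}\,\gamma^{\ell(N+H)}.
\end{equation}

\emph{The budget.} Let $\theta=\rho+(\ell-1)f$. Scaling $\rho$ and $f$ down if
necessary, assume that $\rho_0<\theta<1$. For a large integer $\tau$, take
\[
N=\lfloor f\tau\rfloor-1,\qquad H=\lfloor(\rho-f)\tau/\ell\rfloor,
\]
and let $D$ fill the rest of the period. As $\tau\to\infty$, we have
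$\ell(N+H)/\tau\to\theta$ and $D/\tau\to1-\theta$. The logarithm of
\eqref{e:gain}, divided by $\tau$, tends to $\theta\ln\gamma-(1-\theta)r$. This
limit is positive because $\theta>\rho_0$. Fix $\tau$ so that $D,N\ge0$ and
\eqref{e:gain} exceeds $2$.

A period contains $N+\ell H+1\le\rho\tau$ jammed steps and at most
$N+1\le f\tau$ attacks. Leave the first $\tau$ steps free, under the default
uncertainty, and repeat the period from then on. If $j\tau<k\le(j+1)\tau$, then
$[0,k)$ meets at most $j$ of these periods. Hence Assumptions~\ref{a:rate}
and~\ref{a:freq} hold. If $s(0)\ne0$, then $s(\tau)\ne0$, and $|s|$ at least
doubles in every later period.
\end{proof}

Let $\rho^*(n,a,d,\delta)$ be the supremum of the rates $\rho$ such that every
plant with at most $n$ states, $\|A\|\le a$ and $\delta^*\ge d$ tolerates
$(\delta,\rho,\rho)$.

\begin{cor}\label{c:law}
For each $a>1$ there is a constant $c$ such that the following hold whenever
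$0<\delta<d<1$.
\begin{enumerate}
\item[(a)] If $\rho+(\log_a(1/d)+c)f<\rho_0$, every plant with $\|A\|\le a$ and
$\delta^*\ge d$ tolerates $(\delta,\rho,f)$. If $\rho>\rho_0$ or
$\rho+(\log_a(1/d)-c)f>\rho_0$, some such plant does not.
\item[(b)] For $n\ge2$,
\begin{multline*}
\min\{n\ln a,\ \ln(1/d)\}-c\le\frac{d-\delta}{\rho^*(n,a,d,\delta)}\\
\le\min\{n\ln a+\tfrac12\ln n,\ \ln(1/d)\}+c.
\end{multline*}
\end{enumerate}
\end{cor}
\begin{proof}
The largest $\ell$ allowed in Theorem~\ref{t:main}(iii) is
\[
\ell_d=\Big\lfloor\log_a\Big(1+\frac{a-1}d\Big)\Big\rfloor
\ge\log_a\frac1d+\log_a(a-1)-1.
\]
Also $\ell_d\ge1$ and $L\le1+\log_a\Gamma$. This proves (a).

For (b), note that $1-d\le(d-\delta)/r\le1$. Parts (i) and (ii) of the theorem,
with $f=\rho$, give
\[
(d-\delta)/\rho^*\le2+\min\{\ln\gamma+\ln\Gamma,\ \ln G_n\},
\]
which is the upper estimate. Part (iii), with $\ell=\min\{n-1,\ell_d\}$, gives
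$\rho^*\le\rho_0/\ell$. Since $d\ell\le1$, it follows that
\[
(d-\delta)/\rho^*\ge(1-d)\,\ell\ln a\ge(\ell-1)\ln a,
\]
which is the lower estimate.
\end{proof}

\begin{remark}
Case~1 applies to any certificate. In particular, \eqref{e:sigma} is a valid
DoS condition for the linear gain of~\cite{tcb}, with $d$ and $\sigma$ as in
Remark~\ref{r:source}, provided that $\delta+\sigma<d$. Since \eqref{e:traj}
holds for every signal, additive offsets in the two assumptions affect only the
overshoot. Conversely, the signal of Case~3 obeys rate and frequency bounds on
every time window, as required in~\cite{dpt}, with offsets at most $\tau$.
\end{remark}

\begin{remark}\label{r:pred}
The term $\ln(1/d)$ comes from holding the input. Suppose instead that the
actuator receives $x(j)$ at each free step $j$. During an attack it applies
$\kappa(\hat x)$, where $\hat x(j)=x(j)$ and
$\hat x^+=A\hat x+B\kappa(\hat x)$. Then $|\hat x|\le|x(j)|$, so
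$\delta\|\hat x\|\le|x(j)|$. The prediction error therefore obeys
\[
\|x^+-\hat x^+\|\le\gamma\|x-\hat x\|+|x(j)|.
\]
After $h$ jammed steps this gives
$|x(j+h+1)|\le\frac{2a}{a-1}\gamma^h|x(j)|$. So \eqref{e:attack} holds with
$\Gamma$ replaced by $2\eu a/(a-1)$. Such an actuator tolerates a rate
proportional to $d-\delta$ at any frequency, with a constant that depends only
on $a$.
\end{remark}

\begin{remark}\label{r:open}
Exact uncontrollability is not needed in \eqref{e:example}. If
$\|A'-A\|\le\eta<\delta$, then $\delta^*(A',B)\ge d-\eta$. Moreover, an
uncertainty of size $\delta$ at $A'$ can reproduce every uncertainty of size
$\delta-\eta$ at $A$. Since \eqref{e:nec} is strict, the instability persists
for all $A'$ near $A$. These include matrices for which $(A',B)$ is
controllable.
\end{remark}

The mismatched part of the uncertainty, however, is needed. We show this with a
deadbeat gain, a device used against DoS in~\cite{liu}.

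\begin{prop}\label{p:matched}
For all $n$, $a$ and $\rho<1/(n+1)$ there is $\delta_m>0$ with the following
property. Every controllable single-input plant with $n$ states and
$\|A\|\le a$ can be stabilized under Assumption~\ref{a:rate} and all
\emph{matched} uncertainties of size at most $\delta_m$.
\end{prop}
\begin{proof}
Scale the input so that $\|B\|=1$, and pass to companion coordinates $x=T\xi$.
The columns of $T$ are combinations of $B,AB,\dots,A^{n-1}B$ with coefficients
taken from the characteristic polynomial. So $\|T\|$ is bounded in terms of $n$
and $a$. The dynamics are
\[
\xi_i^+=\xi_{i+1}\quad(1\le i<n),\qquad \xi_n^+=\phi^T\xi+u+\omega,
\]
where $\phi$ is bounded in the same way and $|\omega|\le\delta_m\|T\xi\|$.

Transmit $u=-\phi^T\xi$ at every free step. Let $\xi_0(k)=u(k-1)$,
$0<\varepsilon<1$, $\delta_m=\varepsilon^n$ and
$E=\max_{0\le i\le n}\varepsilon^{-i}|\xi_i|$. Then $|\xi_i|\le\varepsilon E$ for
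$i\ge1$. Hence, for some $c'=c'(n,a)$, a free step multiplies $E$ by at most
$c'\varepsilon$ and a jammed step by at most $c'\varepsilon^{-n}$. Therefore
$E(k)\le(c'\varepsilon^{1-(n+1)\rho})^kE(0)$, which decays if $\varepsilon$ is
small enough.
\end{proof}

For small $d$, Proposition~\ref{p:matched} and Remark~\ref{r:open} give
controllable two-state plants that tolerate the rate $0.3$ under matched
uncertainty of size $\delta$. Under mismatched uncertainty of the same size,
they tolerate only a rate $O(d)$. Such plants exist however small
$\delta\in(0,d)$ is.

\section{Numerical results}

All values below are evaluations of closed formulas. Table~\ref{tab} compares
the two sides of Theorem~\ref{t:main} for $a=2$ and $\delta=d/2$. The threshold
$\rho_0$ is common to both sides. The sufficient and necessary costs of one
attack, measured in jammed steps, differ by less than $4.5$.

\begin{table}[htbp]
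\caption{Threshold and cost of one attack for $a=2$, $\delta=d/2$}\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
$d$ & $\rho_0$ & Necessary, $\ell_d-1$ & Sufficient, $L$\\
\midrule
$2^{-5}$ & $2.20\times10^{-2}$ & $4$ & $8.19$\\
$2^{-10}$ & $7.04\times10^{-4}$ & $9$ & $13.43$\\
$2^{-20}$ & $6.88\times10^{-7}$ & $19$ & $23.44$\\
\bottomrule
\end{tabular}
\end{table}

We next compare with~\cite[Theorem~1]{tcb}. Take \eqref{e:example} with
$\ell=1$, $a=2$ and $d=0.01$, so that $A=\diag(2,0.99)$. In the notation
of~\cite{tcb}, choose $\alpha=0$, $Q=F=I/2$, $R_1=2/7$, $\epsilon=10^{-5}$,
$\sigma=0.1$, $\eta_1=0.98$ and $\eta_2=0.99$. Then
\begin{gather*}
P\approx\diag(2,\ 50.25),\qquad K=[-1.75\ \ 0],\\
Q_1\approx\diag(1.375,\ 0.475).
\end{gather*}
The hypotheses of that theorem hold, with
$\delta=\sqrt\epsilon/2\approx1.58\times10^{-3}$. The constants specified in its
proof are $c_1\approx0.893$ and $c_2<5.8$. They admit the rate $\rho=0.038$
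together with the frequency $f=0.006$.

Here, however, $\rho_0<0.0121$. By Theorem~\ref{t:main}(iii), no causal
controller tolerates a rate above $\rho_0$ at any positive frequency. The
printed bound therefore fails when the uncertain parameter varies in time,
which the Lyapunov argument of~\cite{tcb} allows. In that argument, the
derivation of $c_1$ divides by $\lambda_{\min}(P)$ where $\lambda_{\max}(P)$ is
required. For this plant, Theorem~\ref{t:main}(i) guarantees stabilizability
whenever $\rho+10f<0.012$.

\section{Conclusion}

For a hold actuator and time-varying mismatched uncertainty, a robustness margin
and a bound on $\|A\|$ imply a DoS margin that event-triggered feedback can
attain. We determined its worst-case value exactly for rare attacks, and to
leading order, as $n\to\infty$ and $d\to0$, for attacks of unrestricted
frequency. No better Lyapunov function, triggering rule or adaptive controller
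can improve these guarantees over the whole class, although individual plants
may tolerate much more.

Some questions remain. The converse uses time-varying uncertainty and long
attack periods, so it does not cover a constant unknown parameter or window
constraints with small prescribed offsets. The laws of Lemmas~\ref{l:norm}
and~\ref{l:better} are defined through value functions, and we have not
addressed their computation. We also leave open the term $\frac12\ln n$ in
Corollary~\ref{c:law}, and the full duration--frequency region in a fixed
dimension.

\end{document}
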